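# A Short Proof of Jacobian Convergence in Non-Smooth Convex Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bertrand et al. (2022) showed that forward-mode differentiation of proximal gradient descent and of proximal coordinate descent produces Jacobians that converge locally linearly to the Jacobian of the solution. Their proof treats the two algorithms separately and relies on earlier theorems about support identification and about the convergence rate of the iterates. We give one short, self-contained proof for both algorithms, which needs neither kind of theorem. A diagonal change of variables turns the linearized algorithm into block descent on a positive definite quadratic. The errors on the coefficients and on the Jacobian then contract together. The implicit differentiation formula and the bound on approximate hypergradients follow in a few lines.

## 1. Introduction

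The Lasso, the elastic net, sparse logistic regression and the support-vector machine all depend on regularization parameters that must be tuned. Each of them can be written as

$$
\hat\beta^{(\lambda)}\in\operatorname*{argmin}_{\beta\in\mathbb R^p}\; f(\beta)+\sum_{j=1}^p g_j(\beta_j,\lambda), \tag{1}
$$

where $f$ is smooth and convex, each $g_j(\cdot,\lambda)$ is convex and possibly non-smooth, and $\lambda\in\mathbb R^r$. To tune $\lambda$ by gradient descent on a criterion $\mathcal L(\lambda)=\mathcal C(\hat\beta^{(\lambda)})$, one needs the *hypergradient* $\nabla\mathcal L(\lambda)=\hat J^\top\nabla\mathcal C(\hat\beta^{(\lambda)})$. Here $\hat J\in\mathbb R^{p\times r}$ is the Jacobian of $\lambda\mapsto\hat\beta^{(\lambda)}$.

Forward-mode differentiation approximates $\hat J$ by differentiating each step of a solver. The main theorem of Bertrand et al. (2022), *Local linear convergence of the Jacobian*, says that these approximations converge linearly for proximal gradient descent (PGD) and for cyclic proximal coordinate descent (PCD). Its proof first shows that the iterates identify the support of the solution, and then studies the algorithm on that support. This reduction can be avoided.

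*Contributions.*

- We prove the theorem for PGD and PCD at once (Theorem 8). The whole proof consists of Lemma 6, Theorem 7 and Appendix A. Beyond elementary convex analysis, it uses only the classical implicit function theorem and Gelfand's formula.
- The proof needs fewer hypotheses. It does not use non-degeneracy or $\mathcal C^2$ regularity of the $g_j$, and differentiability of the solution path becomes a conclusion. Arbitrary blocks and step sizes below $2/L$ are allowed.
- We recover the two other theorems of that paper (Theorems 7 and 10).

One point of interpretation matters. The original statement asks for regularity of the proximal operator along the solution path, whereas its proof uses that regularity at nearby points. We read the hypothesis as that proof does. Appendix C shows that the statement is false under the narrower reading, and that our argument also covers a purely pointwise repair.

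*General notation.* We write $\|\cdot\|$ for the Euclidean and Frobenius norms, and $\|w\|_G^2=w^\top Gw$ for $G\succ0$. For $B\subseteq[p]=\{1,\dots,p\}$, $P_B$ is the diagonal projector onto the coordinates in $B$. The spectral radius of $A$ is $\rho(A)$, and Gelfand's formula states that $\|A^n\|^{1/n}\to\rho(A)$.

*Convex analysis.* For a proper closed convex function $h$ on $\mathbb R$ and $\gamma>0$, the map $\operatorname{prox}_{\gamma h}$ is nondecreasing and $1$-Lipschitz. It is characterized by

$$
x=\operatorname{prox}_{\gamma h}(z)\iff z\in x+\gamma\,\partial h(x). \tag{2}
$$

## 2. Related Work

*Proofs through identification.* Table 1 lists the ingredients of the proof of Bertrand et al. (2022). We know of no other proof of the PCD statement in this generality. Mehmood and Ochs (2022, 2024) treat PGD and its accelerated variant for partly smooth penalties, which need not be separable. They also go through identification.

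| Ingredient of the original proof | Where it comes from | In this note |
|---|---|---|
| Finite support identification | Liang et al. (2014) for PGD; Klopfenstein et al. (2020), via Hare and Lewis (2004), for PCD | Not needed |
| Linear convergence of the iterates | Liang et al. (2014); Klopfenstein et al. (2020) | Part of the conclusion |
| Uniqueness of the solution | Liang et al. (2017) | Part of the conclusion |
| Spectral bound on the support | Direct for PGD; a chain of lemmas in Klopfenstein et al. (2020) for PCD | Lemma 6, on all of $\mathbb R^p$ |
| Rate for a perturbed linear recursion | A separate lemma | Inequality (9) |

Table 1: Ingredients of the two proofs.

*Proofs through contraction.* Convergence of derivatives for smooth iterations with spectral radius below one goes back to Gilbert (1992). Bolte et al. (2022) and Grazzi et al. (2024) handle non-smooth iterations without identification. They assume that the iteration contracts, and their rates require a semialgebraic or definable structure. Bolte et al. apply their result to PGD for strongly convex problems and for the Lasso. For Problem (1), and for PCD in particular, the contraction has to be proved.

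*Borrowed ideas.* The decrease of an energy norm along a sweep is the classical argument for Gauss–Seidel and relaxation methods (Reich, 1949; Ostrowski, 1954). Bertrand et al. (2020) and Klopfenstein et al. (2020) use it on the identified support, and these are the closest precedents for Lemma 6. On that support, our matrix $G$ is a diagonal rescaling of theirs. The rescaling removes every division by a derivative of the proximal operator, so that all coordinates can be treated alike. A related symmetrization appears in semismooth Newton methods (Ouyang and Milzarek, 2021). The adapted norm and the small weight in Appendix A are standard devices in the stability theory of fixed points (see, e.g., Polyak, 1987, Chap. 2).

## 3. Hypergradients with Non-Smooth Inner Problems

### 3.1 Theoretical Framework

*One algorithm.* Fix $\lambda$ and step sizes $\gamma_j>0$. Let $\Gamma=\operatorname{diag}(\gamma_j)$ and $\psi_j(t,\lambda)=\operatorname{prox}_{\gamma_jg_j(\cdot,\lambda)}(t)$, and write $\psi(z,\lambda)=(\psi_j(z_j,\lambda))_{j\in[p]}$. With $z=\beta-\Gamma\nabla f(\beta)$, the proximal gradient map and its two partial derivatives are

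$$
T(\beta,\lambda)=\psi(z,\lambda),\qquad
M(\beta)=\partial_z\psi(z,\lambda)\big(I-\Gamma\nabla^2f(\beta)\big),\qquad
b(\beta)=\partial_\lambda\psi(z,\lambda).
$$

Let $B_1,\dots,B_m$ be a partition of $[p]$. An *epoch* of forward-mode differentiation performs, for $B=B_1,\dots,B_m$ in turn, the simultaneous update

$$
\beta_B\leftarrow T(\beta,\lambda)_B,\qquad J_{B:}\leftarrow\big(M(\beta)J+b(\beta)\big)_{B:}. \tag{3}
$$

Where a derivative does not exist, any finite value may be used. We write $(\beta^{(k)},J^{(k)})$ for the state after $k$ epochs. A single block with $\gamma_j=\gamma$ gives forward-mode PGD. The blocks $\{1\},\dots,\{p\}$ give forward-mode PCD.

**Assumption 1** *(Convexity).* The function $f$ is convex and differentiable. For all $j$ and $\lambda'$, the function $g_j(\cdot,\lambda')$ is proper, closed and convex. Problem (1) has a solution $\hat\beta$ at $\lambda$.

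By (2), the solutions of (1) at any $\lambda'$ are exactly the fixed points of $T(\cdot,\lambda')$. We set $\hat z=\hat\beta-\Gamma\nabla f(\hat\beta)$.

**Definition 2** *(Generalized support, Nutini et al., 2019).* The set $S$ consists of the indices $j$ for which $\partial g_j(\hat\beta_j,\lambda)$ is a singleton.

**Assumption 3** *(Local regularity).* The map $\nabla f$ has a Lipschitz derivative near $\hat\beta$, and $\psi$ has a Lipschitz derivative near $(\hat z,\lambda)$.

In particular, $T$ is $\mathcal C^1$ near $(\hat\beta,\lambda)$, and $M$ and $b$ are Lipschitz near $\hat\beta$. We write

$$
H=\nabla^2f(\hat\beta),\qquad D=\partial_z\psi(\hat z,\lambda)=\operatorname{diag}(d_j),\qquad \hat M=M(\hat\beta)=D(I-\Gamma H),\qquad \hat b=b(\hat\beta).
$$

**Assumption 4** *(Restricted injectivity).* $H_{S,S}\succ0$.

**Assumption 5** *(Step sizes).* There is $\theta\in[1,2)$ such that $H_{B,B}\preceq\theta\,\Gamma_{B,B}^{-1}$ for every block $B$.

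*Comparison with the original hypotheses.* Bertrand et al. (2022) make Assumption 1 with $\nabla f$ globally $L$-Lipschitz. They require $f$ to be $\mathcal C^3$ near $\hat\beta$, and $g_j$ to be $\mathcal C^2$ near $\hat\beta_j$ for $j\in S$. For a neighborhood $\Lambda$ of $\lambda$ and the set $Z=\{\hat\beta^{(\lambda')}-\gamma\nabla f(\hat\beta^{(\lambda')}):\lambda'\in\Lambda\}$, they further assume:

- (H1) Non-degeneracy and restricted injectivity hold on $\Lambda$.
- (H2) The solution path is $\mathcal C^1$ on $\Lambda$.
- (H3) $\psi(z,\cdot)$ is $\mathcal C^1$ on $\Lambda$ for $z\in Z$.
- (H4) $\partial_z\psi$ and $\partial_\lambda\psi$ are Lipschitz on $Z\times\Lambda$.

Assumption 4 is part of (H1). Assumption 5 holds with $\theta=1$ for their step sizes, which are $\gamma\le1/L$ for PGD and $\gamma_j\le1/L_j$ for PCD, where $L_j$ is the coordinatewise Lipschitz constant of $\nabla_jf$. Assumption 3 follows from $f\in\mathcal C^3$ and from (H3)–(H4) read on a neighborhood of $Z$. It does not depend on the step sizes (Lemma 11), so assuming it for $\gamma$ gives it for the $\gamma_j$.

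The linear part of update (3) at $\hat\beta$, and that of an epoch, are

$$
A_B=I-P_B(I-\hat M),\qquad A=A_{B_m}\cdots A_{B_1}.
$$

**Lemma 6** *(Stability of an epoch).* Under Assumptions 1 and 3–5, $\rho(A)<1$.

*Proof.* Each $\psi_j(\cdot,\lambda)$ is nondecreasing and $1$-Lipschitz, so $0\le d_j\le1$. By (2), it is constant on the interval $\hat\beta_j+\gamma_j\partial g_j(\hat\beta_j,\lambda)$, which contains $\hat z_j$. For $j\notin S$ this interval is not a single point, so $d_j=0$. Define

$$
W=(\Gamma D)^{1/2},\qquad G=(I-D)+WHW .
$$

Both terms of $G$ are positive semidefinite. Suppose $w^\top Gw=0$. The first term gives $w=Dw$. The second gives $Ww=0$, because $Ww$ is supported on $S$ and $H_{S,S}\succ0$. Hence $w=Dw=0$, and so $G\succ0$.

Diagonal matrices commute, so $(I-\hat M)W=(I-D)W+W^2HW=WG$. Therefore

$$
A_BW=W(I-P_BG),\qquad AW=WR,\quad\text{where } R=(I-P_{B_m}G)\cdots(I-P_{B_1}G). \tag{4}
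$$

The factor $I-P_BG$ moves $w$ to $w-\delta$, where $\delta=P_BGw$. Assumption 5 gives $\delta^\top G\delta\le\sum_j(1-d_j+\theta d_j)\delta_j^2\le\theta\|\delta\|^2$, so

$$
\|w-\delta\|_G^2=\|w\|_G^2-2\|\delta\|^2+\delta^\top G\delta\le\|w\|_G^2-(2-\theta)\|\delta\|^2. \tag{5}
$$

Thus $\|Rw\|_G<\|w\|_G$ unless all $m$ moves vanish. In that case $P_BGw=0$ for every block, so $w=0$. By compactness of the unit sphere, $R$ is a strict contraction for $\|\cdot\|_G$.

Finally, let $u\in\mathbb R^p$. If $d_j=0$, the block containing $j$ sets coordinate $j$ to zero and the other blocks leave it unchanged, so $(Au)_j=0$. Hence $Au=Ww$ for some $w$, and (4) gives $A^{n+1}u=WR^nw\to0$. Since $u$ is arbitrary, $\rho(A)<1$. ∎

### 3.2 Hypergradient Computation: Implicit Differentiation

**Theorem 7** *(Implicit formula).* Under Assumptions 1 and 3–5, Problem (1) has a unique solution for every $\lambda'$ near $\lambda$, and this solution is a $\mathcal C^1$ function of $\lambda'$. Its Jacobian at $\lambda$ is the unique solution of

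$$
\hat J=\hat M\hat J+\hat b. \tag{6}
$$

*Proof.* If $\hat Mu=u$, then $A_Bu=u$ for every block, so $Au=u$, and $u=0$ by Lemma 6. Thus $I-\hat M$ is invertible, and the implicit function theorem applies to $\beta-T(\beta,\lambda')=0$ at $(\hat\beta,\lambda)$. It gives a $\mathcal C^1$ branch of isolated solutions whose derivative satisfies (6). The solution set of (1) is convex, so an isolated solution is the only one. ∎

The rows of $\hat M$ outside $S$ vanish, so $I-\hat M$ is block triangular, with invertible diagonal blocks. Put $K(\beta)=I-M(\beta)_{S,S}$ and $Q(\beta)=b(\beta)_{S:}+M(\beta)_{S,S^c}\,b(\beta)_{S^c:}$. Then (6) becomes

$$
\hat J_{S^c:}=\hat b_{S^c:},\qquad \hat J_{S:}=K(\hat\beta)^{-1}Q(\hat\beta), \tag{7}
$$

which is the non-smooth implicit formula of Bertrand et al. (2022).

### 3.3 Hypergradient Computation: Iterative Differentiation

We can now state the main result.

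**Theorem 8** *(Local linear convergence of the Jacobian).* Suppose that Assumptions 1 and 3–5 hold and that $\beta^{(k)}\to\hat\beta$. Then $\rho(A)<1$ and, for every $J^{(0)}$ and every $q\in(\rho(A),1)$,

$$
\|\beta^{(k)}-\hat\beta\|+\|J^{(k)}-\hat J\|=O(q^k).
$$

In particular, the Jacobians computed by forward-mode PGD and by forward-mode PCD converge linearly to $\hat J$.

The proof is in Appendix A. It places the two errors side by side in one matrix, on which an epoch acts as $A$ up to a small relative error.

**Remark 9** *(Identification may fail).* Theorem 8 covers cases in which the support is never identified. Take $p=r=1$, $f(\beta)=\frac12(\beta-1)^2$, $g(\beta,\lambda)=e^\lambda|\beta|+\frac43|\beta|^{3/2}$ and $\gamma=\frac12$. At $\lambda=0$ we have $\hat\beta=0$, $\hat z=\frac12$ and $S=\emptyset$. Near $(\hat z,0)$,

$$
\psi(z,\lambda)=\varphi\big(\max(z-e^\lambda/2,\,0)\big)^2,\qquad \varphi(s)=\tfrac12\big(\sqrt{1+4s}-1\big).
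$$

This map has a Lipschitz derivative, so all our assumptions hold. From $\beta^{(0)}=1$, the iterates satisfy $0<\beta^{(k+1)}\le(\beta^{(k)})^2/4$. They tend to zero and never reach it.

### 3.4 Hypergradient Computation with Approximate Gradients

Given an approximate solution $\beta$ whose generalized support is $S$, the implicit differentiation algorithm of Bertrand et al. (2022) computes an approximate solution $v$ of $K(\beta)^\top v=\nabla_S\mathcal C(\beta)$. It returns

$$
h=b(\beta)_{S^c:}^\top\nabla_{S^c}\mathcal C(\beta)+Q(\beta)^\top v .
$$

Their error bound, which extends a result of Pedregosa (2016), also holds in our setting.

**Theorem 10** *(Error on the approximate hypergradient).* Suppose that Assumptions 1 and 3–5 hold and that $\nabla\mathcal C$ is Lipschitz near $\hat\beta$. If $\|\beta-\hat\beta\|\le\epsilon$ and $\|v-K(\beta)^{-\top}\nabla_S\mathcal C(\beta)\|\le\epsilon$, then $\|h-\nabla\mathcal L(\lambda)\|=O(\epsilon)$ as $\epsilon\to0$.

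The proof is in Appendix B.

## 4. Conclusion

Convergence of forward-mode Jacobians for Problem (1) does not depend on the iterates identifying the support. The support enters the proof only at the solution, where the proximal operator has zero derivative outside $S$. Together with restricted injectivity, this makes $I-D+WHW$ positive definite, and one descent inequality then covers both algorithms.

## Appendix A. Proof of Theorem 8

*One epoch.* Write $e=\beta-\hat\beta$ and $E=J-\hat J$. Differentiability of $T$ at its fixed point gives $T(\beta,\lambda)-\hat\beta=\hat Me+o(\|e\|)$. Subtracting (6) gives

$$
M(\beta)J+b(\beta)-\hat J=\hat ME+\big(M(\beta)-\hat M\big)(\hat J+E)+\big(b(\beta)-\hat b\big),
$$

where $M(\beta)-\hat M$ and $b(\beta)-\hat b$ are $O(\|e\|)$. Update (3) therefore maps $(e,E)$ to

$$
e^+=A_Be+o(\|e\|),\qquad E^+=A_BE+O\big(\|e\|(1+\|E\|)\big), \tag{8}
$$

as $e\to0$, uniformly in $E$. In particular, $\|e^+\|=O(\|e\|)$ and $1+\|E^+\|=O(1+\|E\|)$. So these estimates can be composed over the $m$ blocks, and (8) holds for a whole epoch with $A$ in place of $A_B$.

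*Joint contraction.* For $\eta>0$, form the $p\times(1+r)$ matrix

$$
X_k=\big[\;\beta^{(k)}-\hat\beta\;\;\big|\;\;\eta\,(J^{(k)}-\hat J)\;\big].
$$

Both $\|e\|$ and $\|\eta E\|$ are at most $\|X_k\|$ at epoch $k$, so $\eta\|e\|(1+\|E\|)\le(\eta+\|e\|)\|X_k\|$. Since $\beta^{(k)}\to\hat\beta$, the epoch version of (8) gives

$$
\|X_{k+1}-AX_k\|\le\big(c\,\eta+o(1)\big)\|X_k\|\qquad(k\to\infty),
$$

with a constant $c$ that does not depend on $\eta$.

By Lemma 6, $\rho(A)<1$. Let $q\in(\rho(A),1)$. Gelfand's formula shows that $\kappa=\sum_{n\ge0}q^{-n}\|A^n\|$ is finite. The norm $N(X)=\sum_{n\ge0}q^{-n}\|A^nX\|$ satisfies

$$
\|X\|\le N(X)\le\kappa\|X\|,\qquad N(AX)=qN(X)-q\|X\|.
$$

Choose $\eta$ with $\kappa c\,\eta<q$. Then, for all large $k$,

$$
N(X_{k+1})\le qN(X_k)-\big(q-\kappa c\,\eta-o(1)\big)\|X_k\|\le qN(X_k). \tag{9}
$$

Hence $\|X_k\|=O(q^k)$. ∎

## Appendix B. Proof of Theorem 10

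The matrix $K(\hat\beta)$ is invertible, and $K$, $Q$, $b$ and $\nabla\mathcal C$ are Lipschitz near $\hat\beta$. Therefore

$$
h^\star(\beta)=b(\beta)_{S^c:}^\top\nabla_{S^c}\mathcal C(\beta)+Q(\beta)^\top K(\beta)^{-\top}\nabla_S\mathcal C(\beta)
$$

is defined and Lipschitz near $\hat\beta$. By (7), $h^\star(\hat\beta)=\nabla\mathcal L(\lambda)$. It follows that

$$
\|h-\nabla\mathcal L(\lambda)\|\le\|Q(\beta)\|\,\epsilon+\|h^\star(\beta)-h^\star(\hat\beta)\|=O(\epsilon).\qquad∎
$$

## Appendix C. Additional Results on the Hypotheses

This appendix supports the comparison in Section 3.1. The proofs above do not use it.

### C.1 Change of Step Size

**Lemma 11.** If Assumption 3 holds for one choice of positive step sizes, it holds for every choice.

*Proof.* Fix $j$ and $t>0$, and let $\tilde\psi_j$ be the proximal map with step $t\gamma_j$. By (2), $\tilde\psi_j\circ\Theta=\psi_j$, where

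$$
\Theta(s,\lambda')=\big(ts+(1-t)\psi_j(s,\lambda'),\ \lambda'\big).
$$

The map $\Theta$ has a Lipschitz derivative near $(\hat z_j,\lambda)$ and sends this point to $(\hat\beta_j-t\gamma_j\nabla_jf(\hat\beta),\lambda)$. Its Jacobian determinant there is $t(1-d_j)+d_j>0$. So it has a $\mathcal C^1$ local inverse, whose derivative $(\Theta'\circ\Theta^{-1})^{-1}$ is Lipschitz near the image point. Hence $\tilde\psi_j=\psi_j\circ\Theta^{-1}$ also has a Lipschitz derivative near that point. ∎

### C.2 Regularity on the Path Alone Is Not Enough

**Example 12.** Take $p=r=1$, $f(\beta)=\beta^2/2$ and $\gamma=\frac12$. Define

$$
\psi(z,\lambda)=\frac z2+\frac{\lambda z^2}{4(\lambda^2+z^2)},\qquad\psi(0,0)=0 .
$$

For each $\lambda$, the map $\psi(\cdot,\lambda)$ is smooth and vanishes at $0$. Its derivative lies in $[\frac14,\frac34]$, because $2|\lambda^3z|\le(\lambda^2+z^2)^2$. Let $\chi_\lambda$ be its inverse. Then $g(\beta,\lambda)=2\int_0^\beta(\chi_\lambda(s)-s)\,ds$ is smooth and convex in $\beta$, and $\operatorname{prox}_{\gamma g(\cdot,\lambda)}=\psi(\cdot,\lambda)$.

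Here $\hat\beta^{(\lambda)}=0$ for every $\lambda$, so $\hat J=0$ and $Z=\{0\}$. On $Z\times\mathbb R$ we have $\partial_z\psi=\frac12$ and $\partial_\lambda\psi=0$. All the original hypotheses therefore hold if (H3)–(H4) are required on $Z$ only.

At $\lambda=0$ and from $\beta^{(0)}=1$, the algorithm gives $\beta^{(k)}=4^{-k}$ and $J^{(k+1)}=\frac14J^{(k)}+\frac14$. Thus $J^{(k)}\to\frac13\ne\hat J$.

### C.3 A Pointwise Version

Example 12 violates the estimate

$$
\|\partial_z\psi(z,\lambda)-\partial_z\psi(\hat z,\lambda)\|+\|\partial_\lambda\psi(z,\lambda)-\partial_\lambda\psi(\hat z,\lambda)\|=O(\|z-\hat z\|)\qquad(z\to\hat z). \tag{10}
$$

The original proof relies on this estimate when it expands these derivatives around the solution. Adding it to the narrow reading is enough for our proof.

**Proposition 13.** Theorem 8 remains true if Assumption 3 is replaced by the following conditions: $f$ is $\mathcal C^3$ near $\hat\beta$; (H2) holds; (H3)–(H4) hold on $Z$ only, for the step sizes in use; and the derivative values used by the algorithm satisfy (10).

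*Proof.* From Assumption 3, Lemma 6 needs only the existence of $H$ and $D$. Appendix A needs three facts: $T(\cdot,\lambda)$ is differentiable at $\hat\beta$; $M(\beta)-\hat M$ and $b(\beta)-\hat b$ are $O(\|\beta-\hat\beta\|)$; and (6) holds. The first follows from the existence of $H$ and $D$, and the second from (10) and $f\in\mathcal C^3$.

For the third, let $z'=\hat\beta^{(\lambda')}-\Gamma\nabla f(\hat\beta^{(\lambda')})\in Z$ and write

$$
\hat\beta^{(\lambda')}-\hat\beta=\big[\psi(z',\lambda')-\psi(z',\lambda)\big]+\big[T(\hat\beta^{(\lambda')},\lambda)-T(\hat\beta,\lambda)\big].
$$

By (H2), $z'\to\hat z$ as $\lambda'\to\lambda$. Up to $o(\|\lambda'-\lambda\|)$, the first bracket then equals $\hat b(\lambda'-\lambda)$ by (H3)–(H4), and the second equals $\hat M\hat J(\lambda'-\lambda)$ by (H2). This proves (6). ∎
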